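# The Capacity of Acknowledgment-Based Random Access for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** In federated learning over a random access channel, each device repeats its update until the server acknowledges it. We determine the largest rate of updates that can be sustained in this way. Let $C_n$ be the mean number of updates that the receiver decodes when $n$ are sent together, and suppose that $C_n\to C$. Slotted ALOHA is known to be stable at every Poisson arrival rate below $C$. We prove that no retransmission rule based on a device's own history is stable at any rate above $C$. The converse holds whenever the number of decoded updates has a uniformly bounded exponential moment, so it covers capture, fading and multipacket reception. Above $C$, the time needed to clear the backlog has no finite moment of any positive order. We also show that this limit is caused by the lack of a common clock. If $C>0$, however small, a periodic frame clock suffices to reach the throughput of optimally controlled ALOHA.

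**Index Terms—** Backoff, capacity, federated learning, multipacket reception, random access, stability.

## I. Introduction

Federated learning relies on many devices sending model updates to a server through one wireless channel. The time an update spends waiting for the channel therefore matters as much as the time spent computing it. Song and Jeon [1] studied this interaction for time-division access and for random access (RA). In their RA model, a device transmits with a fixed probability until it is acknowledged, and simultaneous transmissions are lost. They showed that unequal batch sizes help, because they turn a burst of updates into a stream.

This leads to a basic question: how fast a stream can RA carry? A fixed transmission probability is only one of many retransmission rules, and real receivers often decode some of the overlapping signals. An answer should cover every rule and a general receiver. We give one in the classical infinite-population model, in which updates become ready as a Poisson stream.

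For the collision channel, Kelly [2] asked whether any acknowledgment-based protocol is stable at a positive rate. Kelly and MacPhee [3] ruled out backoff that is slower than exponential. Aldous [4] ruled out binary exponential backoff and conjectured that all backoff protocols are unstable. Here a backoff protocol is one whose transmission probability depends only on the number of failures so far. Goldberg and Lapinskas proved most cases of the conjecture in [6] and all of it in [7], where Kelly's question is left open. For general acknowledgment-based protocols, Goldberg, Jerrum, Kannan and Paterson [5] proved instability above rate $0.531$.

For general receivers, Ghez, Verdú and Schwartz [8] showed that slotted ALOHA with a fixed retransmission probability has stability threshold $C=\lim C_n$. More is possible when devices can follow the state of the channel [9]. A global clock also helps [10], [11]. We know of no converse that identifies the threshold for general receivers, even for backoff protocols.

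General receivers bring two difficulties that the collision channel does not have. First, an extra transmission may help the others, so the system need not be monotone. Second, an overloaded channel keeps delivering updates at rate $C$, which may be arbitrarily close to the arrival rate. One therefore cannot treat successes as rare events, as is done in [4], [6], [7].

The contributions are as follows.

- We prove that the capacity of acknowledgment-based RA is exactly $C$. In particular, the fixed-probability rule has the best stability threshold among all retransmission rules.
- Above $C$, we show that the clearing time has no finite positive moment. The expected backlog at time $t$ is $t^{1-o(1)}$ along a sequence of times. The collision channel is the special case in which $C=0$. There the result answers Kelly's question and contains the theorem of [7].
- We show that if $C>0$, knowing the slot index modulo a fixed frame length is enough to attain the closed-loop throughput of [9].

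The converse rests on the additive structure of the set of times at which an update is sent. If this set has a small difference set, its attempts can all be blocked at low cost, and delays have a very heavy tail. If it has a large difference set, an overload sustains itself forever.

Section II formulates the problem. Section III gives a lower bound on the channel load. Sections IV and V treat the two alternatives above, and Section VI proves the capacity theorems. Section VII gives examples, and Section VIII concludes.

## II. Problem Formulation

### A. Random Access System

Time is divided into slots $t=1,2,\dots$. The numbers of updates that become ready, or are *born*, in different slots are independent Poisson variables with mean $\lambda>0$. A device learns only whether its own transmission succeeded, and it has no global clock.

Until an update is delivered, all of its feedback is negative. Its behavior is therefore described by the set of ages at which it will be sent if it is still undelivered. A *protocol* is an arbitrary probability law for such a set $S\subseteq\{0,1,2,\dots\}$. Each update draws $S$ independently. An update born in slot $b$ is sent in the slots of $b+S$ until it is decoded. This covers every randomized rule that uses the age and the past attempts of the update. The fixed-probability rule of [1] puts each age in $S$ independently with probability $p^{\rm tr}$.

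We use the receiver model of [8]. Let $G_t$ be the number of updates sent in slot $t$. If $G_t=n$, the receiver decodes a uniformly random subset of them, of random size $D_n\le n$, using fresh randomness. Put
$$
C_n=\mathbb E[D_n],\qquad \underline C=\liminf_{n\to\infty} C_n,\qquad \overline C=\limsup_{n\to\infty} C_n .
$$

**Assumption 1.** $C_1>0$, and $\sup_n\mathbb E[e^{\delta_0D_n}]<\infty$ for some $\delta_0>0$.

The second condition holds whenever the receiver decodes at most a fixed number of updates per slot. No monotonicity in $n$ is assumed.

### B. Stability and Capacity

Let $Q_t$ be the number of undelivered updates at the end of slot $t$, with $Q_0=0$. The *clearing time* is
$$
\tau=\min\{t\ge1:Q_t=0\}.
$$
The zeros of $Q_t$ form a renewal process. As in [2], [7], a protocol is *stable* at rate $\lambda$ if $\mathbb E[\tau]<\infty$. The *capacity* is the supremum of the rates at which some protocol is stable, and it is zero if there is no such rate.

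Intervals of slots or ages are sets of integers, and logarithms are natural. We write $S_R=S\cap[0,R]$ and $A\pm A'=\{x\pm x':x\in A,\ x'\in A'\}$. The $i$-fold sum of $A$ is $iA$.

## III. Characterization of the Channel Load

Throughout Sections III–V, fix a rate $\lambda>\overline C$ and a protocol for which $S$ is not almost surely empty.

### A. Constants and Streams

Choose $\overline C<c<\mu<\lambda$. Then choose $\gamma\in(0,1)$ and $\beta>0$ such that
$$
(1-\gamma)^4\mu/c\ge1+3\gamma,\qquad e^{-c/\beta}\le\gamma. \tag{1}
$$
Let $\chi_n=\mathbb E[D_ne^{\delta D_n}]$. By Assumption 1, $\chi_n\to C_n$ uniformly in $n$ as $\delta\to0$. Hence we can fix $\delta\in(0,\gamma]$, $c_0<c$, an integer $n_0\ge1$ and a finite $\chi^*\ge c$ such that
$$
\chi_n\le c_0\quad(n\ge n_0),\qquad \chi_n\le\chi^*\quad(n\ge1). \tag{2}
$$

For an update $z$, let $y_z(s)$ and $x_z(s)$ indicate that it is sent and decoded, respectively, in slot $s$. Let $D(s)$ be the number of updates decoded in that slot. Put $p_s=\chi_{G_s}/G_s$, with $p_s=0$ if $G_s=0$. Conditionally on everything before the decoding in slot $s$,
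$$
\mathbb E\big[x_z(s)e^{\delta D(s)}\big]\le p_s\,y_z(s). \tag{3}
$$

Following the two-stream idea of [6], label each update independently as *main* with probability $\mu/\lambda$, and as *auxiliary* otherwise. Let $\omega$ be the Poisson process of the pairs $(b,S)$ of the main updates. It is independent of the auxiliary stream.

Fix $a$ with $\Pr[\min S=a]>0$. For $t>a$, let $J_t$ be the number of auxiliary updates born in slot $t-a$ with $\min S=a$. These updates make their first attempt in slot $t$, so $G_t\ge J_t$. The $J_t$ are i.i.d. Poisson variables with positive mean. Thus $\pi(L)=\Pr[J_t\ge L]$ satisfies
$$
\log(1/\pi(L))=O(L\log L)\qquad(L\to\infty). \tag{4}
$$

### B. A Lower Bound on the Load

We compare the system with one in which an attempt in slot $s$ succeeds with a prescribed probability $\theta_s\in(0,1)$. Fix a deterministic rule that assigns to each main update $z=(b,S)$ a finite initial segment $A_z$ of $b+S$, called its *tracked attempts*. Define
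$$
w_z(s,t)=\prod_{u\in A_z,\ s<u<t}(1-\theta_u).
$$

Let $\sigma$ be a finite set of slots. For each main update with $A_z\cap\sigma\ne\emptyset$, put $t_z=\min(A_z\cap\sigma)$. Summing over these updates, define
$$
W(\sigma)=\sum_z w_z(0,t_z),\qquad m(\sigma)=\mathbb E[W(\sigma)],
$$
$$
H(\sigma)=\sum_z\Big[y_z(t_z)+\sum_{s\in A_z,\ s<t_z}(p_s-\theta_s)_+\,y_z(s)\,w_z(s,t_z)\Big]. \tag{5}
$$
The first term in (5) counts the updates that reach $\sigma$ undelivered. The second compensates for slots in which the bound $p_s$ exceeded $\theta_s$. All terms are nonnegative, so
$$
H(\sigma)\le\sum_{t\in\sigma}H(\{t\}). \tag{6}
$$

**Lemma 1.** For every finite $\sigma$ and every $u>0$,
$$
\Pr[W(\sigma)\le(1-\gamma)m(\sigma)-u]\le e^{-\delta u}, \tag{7}
$$
$$
\Pr[H(\sigma)\le W(\sigma)-u\mid\omega]\le e^{-\delta u}. \tag{8}
$$
These bounds use only the law of $\omega$ and the validity of (3) given $\omega$. In particular, they hold conditionally on the auxiliary stream. They also hold for any other $p_s$ that satisfies (3) and is determined before the decoding in slot $s$.

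*Proof:* For $w\in[0,1]$ we have $1-e^{-\delta w}\ge\delta(1-\gamma)w$. The Laplace functional of the Poisson process therefore gives $\mathbb E[e^{-\delta W(\sigma)}]\le e^{-\delta(1-\gamma)m(\sigma)}$. Markov's inequality yields (7).

An update is always sent at its first attempt. If $s<s'$ are consecutive attempts, then
$$
y_z(s')=(1-\theta_s)y_z(s)-\big(x_z(s)-\theta_sy_z(s)\big).
$$
Iterating this identity gives
$$
y_z(t_z)=w_z(0,t_z)-\sum_{s\in A_z,\ s<t_z}\big(x_z(s)-\theta_sy_z(s)\big)w_z(s,t_z).
$$
Let $X_s=\sum_zx_z(s)w_z(s,t_z)$ and $\hat X_s=p_s\sum_zy_z(s)w_z(s,t_z)$, with both sums restricted to $s\in A_z$ and $s<t_z$. Since $\theta_s+(p_s-\theta_s)_+\ge p_s$,
$$
W(\sigma)-H(\sigma)\le\sum_s(X_s-\hat X_s).
$$
We have $0\le X_s\le D(s)$, and $e^x\le1+xe^x$ for all $x$. Thus (3) gives, conditionally on $\omega$ and the past,
$$
\mathbb E[e^{\delta X_s}]\le1+\delta\hat X_s\le e^{\delta\hat X_s}.
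$$
Hence $\exp\big(\delta\sum_s(X_s-\hat X_s)\big)$ has conditional mean at most one given $\omega$, and (8) follows. ∎

**Lemma 2.** Let $t-R\ge1$ and $\Pr[|S_R|\ge j]\ge1-\gamma$. Suppose that the first $j$ attempts are tracked for every main update born in $[t-R,t]$ with $|S_R|\ge j$. If $\theta_s\le\theta<1$ on $[t-R,t]$ and $j\theta\ge c/\beta$, then
$$
m(\{t\})\ge(1-\gamma)^2\mu/\theta .
$$

*Proof:* For each such $S$ and each $i\le j$, exactly one birth slot puts the $i$th attempt in slot $t$. That attempt has weight at least $(1-\theta)^{i-1}$. Therefore
$$
m(\{t\})\ge\mu(1-\gamma)\frac{1-(1-\theta)^j}{\theta},
$$
and $(1-\theta)^j\le\gamma$ by (1). ∎

When $\theta=c/L$, Lemma 2 and (1) say that a load of $L$ in the past produces an expected load larger than $L$ in the present. This is how the condition $\lambda>\overline C$ is used.

## IV. Analysis on Update Delay

### A. Probability of Blocking an Update

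Let $A$ be a finite set of ages. Add to the system one extra update whose attempts are $b+A$. Let $\psi(A)$ be the infimum, over $b>a$, of the probability that all of these attempts fail. Put
$$
\Psi(R)=\mathbb E[\psi(S_R)].
$$
By the Mecke equation [13], the expected number of updates that are born in a slot $b>a$ and remain undelivered after slot $b+R$ is at least $\lambda\Psi(R)$.

Part (a) of the next lemma adapts the argument of [6, Lemma 7].

**Lemma 3.**

(a) There is $c_1>0$ such that $\psi(A)\ge e^{-c_1|A|}$ for every finite $A$.

(b) Suppose that $S$ is almost surely infinite. For every $\varepsilon>0$ there is an integer $\Lambda\ge1$ such that, for every finite $A$,
$$
\psi(A)\ge\exp\big(-\varepsilon\,|A+[0,\Lambda)|\big).
$$

*Proof:* (a) With probability $\pi(2\chi^*)^{|A|}$, we have $J_t\ge2\chi^*$ for all $t\in b+A$. Given this event, each attempt fails with conditional probability at least $1/2$, by (2) and (3).

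(b) By (4), there is an integer $L\ge n_0$ such that $\theta=c/L$ satisfies $\theta<1$, $c_0/(1-\theta)\le c$ and
$$
\log\frac1{1-\theta}+2e^{-\delta\gamma L}\log\frac1{\pi(L)}\le\frac\varepsilon2 .
$$
Choose an integer $R$ with $\Pr[|S_R|\ge\lceil L/\beta\rceil]\ge1-\gamma$. Then choose $\Lambda$ with $(R/\Lambda)\log(1/\pi(L))\le\varepsilon/2$. Track all attempts of age at most $R$, and set $\theta_s=\theta$.

Let $I=b+A+[0,\Lambda)$. Call a slot $t\in I$ *assisted* if fewer than $L$ main updates are sent in it. Generate the system by revealing $\omega$ at the start and each auxiliary update at its first attempt. Whether $t$ is assisted is then known before $J_t$ is drawn.

Define a new law $\tilde P$ by changing this procedure in two places:

- In an assisted slot, draw $J_t$ conditionally on $J_t\ge L$.
- In a slot of $b+A$, draw the decoded set conditionally on its not containing the extra update.

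Under $\tilde P$, the law of $\omega$ is unchanged and $G_s\ge L$ for all $s\in I$. The second conditioning is therefore on an event of probability at least $1-\theta$. For a main update and $s\in I$, the left side of (3) under $\tilde P$ is at most $c_0/(L(1-\theta))\le\theta$. So Lemma 1 applies under $\tilde P$ with $p_s=\theta$ on $I$.

Suppose that $[t-R,t]\subseteq I$. Then the compensating term in $H(\{t\})$ vanishes, and $H(\{t\})$ is at most the number of main updates sent in slot $t$. Lemma 2 and (1) give $(1-\gamma)m(\{t\})\ge(1+3\gamma)L$. By Lemma 1 with $u=\gamma L$, slot $t$ is assisted with $\tilde P$-probability at most $2e^{-\delta\gamma L}$.

Every maximal interval in $I$ has at least $\Lambda$ slots. Hence at most $R|I|/\Lambda$ slots of $I$ fail the condition $[t-R,t]\subseteq I$. The number $Z$ of assisted slots thus satisfies
$$
\tilde{\mathbb E}[Z]\le\big(R/\Lambda+2e^{-\delta\gamma L}\big)|I|.
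$$
Under the original law, the probability that all the imposed events occur is at least
$$
(1-\theta)^{|A|}\,\tilde{\mathbb E}\big[\pi(L)^Z\big]\ge(1-\theta)^{|I|}\,\pi(L)^{\tilde{\mathbb E}[Z]}\ge e^{-\varepsilon|I|},
$$
by Jensen's inequality. On that event every attempt of the extra update fails. ∎

### B. Structure of Protocols With Polynomial Delay Tails

We now consider protocols for which there is $\varepsilon_0>0$ with
$$
\Psi(R)\le R^{-\varepsilon_0}\quad\text{for all large }R. \tag{9}
$$
We use two standard inequalities for finite nonempty sets of integers [12]. The first is Ruzsa's triangle inequality,
$$
|\sigma|\,|A-A|\le|\sigma-A|^2. \tag{10}
$$
The second is the Plünnecke–Ruzsa inequality,
$$
|A-A|\le M|A|\ \Longrightarrow\ |iA-jA|\le M^{i+j}|A|. \tag{11}
$$
The proof of part (b) below is a finite version of the fact that an infinite approximate subgroup of $\mathbb Z$ has bounded gaps; see [14].

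**Lemma 4.** Suppose that (9) holds. Then, as $R\to\infty$:

(a) $\Pr[|S_R|<\alpha\log R]\to0$ for some constant $\alpha>0$.

(b) For all fixed $K,M\ge1$,
$$
\Pr\big[\,|S_R|\le K\log R\ \text{ and }\ |S_R-S_R|\le M|S_R|\,\big]\to0 .
$$

*Proof:* By (9) and Markov's inequality,
$$
\Pr[\psi(S_R)\ge R^{-\varepsilon_0/2}]\to0. \tag{12}
$$
Part (a) follows from Lemma 3(a), with $\alpha=\varepsilon_0/(2c_1)$. In particular, $S$ is almost surely infinite.

For (b), fix $\xi>0$ and put $k=\lfloor M^5\rfloor$. Starting from $h_0=1$, make the following choices for $i=0,\dots,k$.

- Choose an integer $g_i>h_i$ such that $S_{g_i}$ has diameter greater than $h_i$ with probability at least $1-\xi/(k+1)$.
- Let $\Lambda_i$ be given by Lemma 3(b) for $\varepsilon=\varepsil_{\!}$, where this value is $\varepsilon_0/(4g_iM^3K)$.
- Put $h_{i+1}=\Lambda_i+g_i$.

These numbers do not depend on $R$.

Let $R\ge g_k$, $A=S_R$ and $V=A-A$. With probability at least $1-\xi$, the set $V$ meets $(h_i,g_i]$ for every $i$. Suppose that this occurs together with the event in (b). We show that $\psi(A)\ge R^{-\varepsilon_0/2}$. By (12), and since $\xi$ is arbitrary, this proves the lemma.

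Scan $V+V$ in order of nondecreasing absolute value. Select an element $f$ whenever $f+A$ is disjoint from all translates selected before. By (11), the selected set $\mathcal F$ has size at most $|3A-2A|/|A|\le M^5$. Moreover, for each $v\in V+V$ there is $f\in\mathcal F$ with
$$
|f|\le|v|,\qquad v-f\in V. \tag{13}
$$
Since $|\mathcal F|\le k$, there is an index $i$ such that no $f\in\mathcal F$ has $h_i<|f|\le h_{i+1}$. Take $g\in V\cap(h_i,g_i]$.

For $v\in V\cap[0,\Lambda_i]$, apply (13) to $v+g$. The resulting $f$ has $|f|\le h_{i+1}$, and hence $|f|\le h_i$. So $v+g-f$ is an element of $V$ in $(v,v+2g_i)$. Starting from $0\in V$, we obtain $[0,\Lambda_i)\subseteq V+[0,2g_i)$. By (11),
$$
|A+[0,\Lambda_i)|\le2g_i|2A-A|\le2g_iM^3K\log R.
$$
Lemma 3(b) now gives $\psi(A)\ge R^{-\varepsilon_0/2}$. ∎

## V. Analysis on Persistent Overload

This section proves the following statement.

**Proposition 1.** If (9) holds, then $\liminf_{t\to\infty}Q_t/t\ge\lambda-c$ with positive probability.

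We set a target load of order $\log t$, and show that the slots that miss the target stay in small clusters.

### A. Target Load

For real $b\ge1$, let $S^{(b)}$ consist of the first $\lfloor\kappa\log b\rfloor$ elements of $S_{\sqrt b}$, or all of them if there are fewer. Here
$$
K_0=4/\delta,\qquad \kappa=K_0/(\beta\gamma).
$$
The set $S^{(b)}$ increases with $b$. Track $A_z=b+S^{(b)}$ for main updates born in slots $b>a$, and track nothing for $b\le a$.

Let $j(b)$ be the largest integer with $\Pr[|S^{(b)}|\ge j(b)]\ge1-\gamma$, and put $j(b)=0$ for $b<1$. Define
$$
L_t=\max\Big\{n_0,\ 2c,\ \frac{4\beta}{t}\int_{t/4}^{t/2}j(b)\,db\Big\},\qquad \theta_t=\frac c{L_t}.
$$
Both $j(b)$ and $L_t$ are nondecreasing. By Lemma 4(a), they are of logarithmic order. For large $t$ we have $\beta j(t/4)\le L_t\le\beta j(t/2)$ and $L_{t+1}-L_t=O((\log t)/t)$.

From now on $t$ is large and $\ell=\log t$. All slots considered in connection with $t$ lie within $t^{2/3}$ of it. There is a constant $\alpha_1\in(0,1]$ such that, uniformly over these slots,
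$$
L_s=L_t+o(1),\qquad L_s\ge\alpha_1\ell. \tag{14}
$$
Apply Lemma 2 at slot $s$, with $R=\lfloor\sqrt{s/2}\rfloor$, $j=j(s/2)$ and $\theta=\theta_{s-R}$. Together with (1) and (14), it gives
$$
(1-\gamma)m(\{s\})\ge(1+3\gamma)L_s. \tag{15}
$$

Call a slot $s>a$ *low* if $G_s<L_s$, and *quiet* if $G_s<n_0$. Every quiet slot is low. A low slot is a *seed* if $H(\{s\})<(1+\gamma)L_s$.

For $s<s'$, define the *damage*
$$
d(s,s')=(p_s-\theta_s)_+\sum_{z:\ s,s'\in A_z}y_z(s)\,w_z(s,s').
$$
By (2), $d(s,s')\le\chi^*$, and $d(s,s')=0$ unless $s$ is low. By (5),
$$
H(\{s'\})\le G_{s'}+\sum_{s<s'}d(s,s'). \tag{16}
$$

A set $\mathcal C$ of low slots is *closed* if $s'\in\mathcal C$ and $d(s,s')>0$ imply $s\in\mathcal C$. For a low slot $t$, let $\mathcal C(t)$ be the smallest closed set containing it. By (16), the earliest slot of a nonempty closed set is a seed.

The next lemma accounts for the successes of an overloaded channel. It says that a low slot that is neither quiet nor a seed passes on less damage than it receives.

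**Lemma 5.** Let $\mathcal C$ be a closed set within $t^{2/3}$ of $t$. Let $n_{\rm s}$ and $n_{\rm q}$ be its numbers of seeds and of quiet slots. For large $t$,
$$
|\mathcal C|\le K_1(n_{\rm s}+n_{\rm q}),\qquad K_1=3\chi^*/(c\gamma).
$$

*Proof:* Put $\Delta_s=L_s-G_s\in(0,L_s]$. By (16), a low slot $s$ that is not a seed receives total damage at least $\Delta_s+\gamma L_s$. All of it comes from $\mathcal C$.

For each $z$ with $s\in A_z$, a geometric series and (14) give
$$
\sum_{s'\in A_z,\ s'>s}w_z(s,s')\le(L_t+o(1))/c .
$$
If $s$ is low and not quiet, then
$$
G_s(p_s-\theta_s)_+\le c-\theta_sG_s=c\Delta_s/L_s .
$$
Such a slot therefore causes total damage at most $\Delta_s+o(1)$. A quiet slot causes at most $\chi^*(L_t+o(1))/c$. Comparing the damage received with the damage caused,
$$
\sum_{s\in\mathcal C}(\Delta_s+\gamma L_t)-(1+\gamma)L_tn_{\rm s}
\le\sum_{s\in\mathcal C}\Delta_s+\frac{\chi^*}{c}L_tn_{\rm q}+o(|\mathcal C|).
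$$
The terms $\Delta_s$ cancel, and the claim follows. ∎

### B. Uniform Load Estimates

Let $\nu(s,s')$ be the expected number of main updates with $s,s'\in A_z$. The expected number with $s\in A_z$ is at most $\mu\kappa\log s$. Each of them has at most $\kappa\log s$ tracked attempts. So $\sum_{s'}\nu(s,s')\le\mu(\kappa\log s)^2$.

For a fixed integer $F\ge1$, define the deterministic sets
$$
N_F(s)=\{s\}\cup\{s':\nu(s,s')\ge\gamma\alpha_1\ell/F\}.
$$
For large $t$ they satisfy
$$
|N_F(s)|\le K_2F\ell,\qquad K_2=2\mu\kappa^2/(\gamma\alpha_1). \tag{17}
$$

Call $\sigma$ an *$F$-packing* if it consists of exactly $F$ slots and $s'\notin N_F(s)$ for all distinct $s,s'\in\sigma$. By greedy selection, a set that contains no $F$-packing is covered by fewer than $F$ sets $N_F(s)$ centered at its own elements. This dichotomy is in the spirit of the container method [15].

An update that meets $\sigma$ in $i$ slots has $i-1\le\binom i2$ attempts there after the first. Hence $m(\sigma)\ge\sum_{s\in\sigma}m(\{s\})-\sum_{s<s'\in\sigma}\nu(s,s')$. For an $F$-packing, (14) and (15) then give
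$$
(1-\gamma)m(\sigma)\ge F(1+2\gamma)L_t. \tag{18}
$$

Given $F$ and $t$, form a graph on the slots. Join distinct $s$ and $s'$ if $s'\in N_F(s)$, or if both belong to $A_z$ for some $z\in\omega$. Let $\mathcal B_r(t)$ be the ball of radius $r$ about $t$ in this graph. Every edge has length at most $\sqrt{\min(s,s')}$. For fixed $r$, the ball therefore lies within $O(\sqrt t)$ of $t$.

**Lemma 6.** Fix $F$ and $r$. Call $\sigma$ *$u$-deficient* if $H(\sigma)\le(1-\gamma)m(\sigma)-2u$. For large $t$ and all $u>0$, the following hold conditionally on the auxiliary stream.

(a) The probability that some $\sigma\subseteq\mathcal B_r(t)$ with $|\sigma|\le F$ is $u$-deficient is at most $\ell^{O(1)}e^{-\delta u}$.

(b) The probability that some $\sigma\subseteq N_F(s_1)\cup\dots\cup N_F(s_F)$, with $s_1,\dots,s_F\in\mathcal B_r(t)$, is $u$-deficient is at most $\ell^{O(1)}2^{K_2F^2\ell}e^{-\delta u}$.

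*Proof:* A *witness* for $s_1,\dots,s_F$ consists of $F$ walks from $t$ to these slots, each of length at most $r$, together with the distinct main updates that supply their edges. Each step of a walk is of one of three kinds:

- It moves within a set $N_F(\cdot)$, with $O(\ell)$ choices.
- It uses an update that is already listed, with $O(\ell)$ choices.
- It uses a new update through the current slot. Such updates have total intensity $O(\ell)$, and each offers $O(\ell)$ choices.

Witnesses thus have total intensity $\ell^{O(1)}$. Each determines at most $2^F$ sets $\sigma$ in (a), and at most $2^{K_2F^2\ell}$ in (b). For a $u$-deficient set, the event in (7) or the event in (8) occurs.

For (7), we use the multivariate Mecke equation [13, Theorem 4.4]. It expresses the expected number of witnesses for which the event occurs as an integral, in which the listed updates are added to $\omega$. Adding updates can only increase $W(\sigma)$. So the integrand is at most $e^{-\delta u}$ for each $\sigma$.

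For (8), condition on $\omega$, which determines all witnesses. Take a union bound and then average over $\omega$. ∎

### C. Proof of Proposition 1

Choose constants in the following order, with $F_1$, $F$ and $r$ integers:
$$
\begin{aligned}
&F_1>(K_0+1)/(\gamma\alpha_1), && K_3=K_1(K_2F_1^2+1),\\
&K_4=2n_0+\chi^*K_3, && F>\max\{F_1,\ (K_4+K_0)/\alpha_1\},\\
&K_5=2(K_2F^2+2)/\delta, && r>3F_1+3K_3\chi^*/(\gamma\alpha_1).
\end{aligned}
$$
Use the graph defined by this $F$, and note that $N_{F_1}(s)\subseteq N_F(s)$. Let $\mathcal E_t$ be the event that
$$
H(\sigma)>(1-\gamma)m(\sigma)-K_0\ell\quad\text{for all $\sigma$ in Lemma 6(a),} \tag{19}
$$
$$
H(\sigma)>(1-\gamma)m(\sigma)-K_5\ell\quad\text{for all $\sigma$ in Lemma 6(b).} \tag{20}
$$
Given the auxiliary stream, $\mathcal E_t$ fails with probability at most $\ell^{O(1)}t^{-2}$. Hence, for a large enough $T_0$, the event
$$
\mathcal E=\{J_t\ge L_t\text{ for all }a<t\le T_0\}\cap\bigcap_{t>T_0}\mathcal E_t
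$$
has positive probability. We work on $\mathcal E$, where no slot up to $T_0$ is low.

For $t>T_0$, the seeds in $\mathcal B_r(t)$ contain no $F_1$-packing. Such a packing $\sigma$ would satisfy, by (6), (18) and (19),
$$
F_1(1+2\gamma)L_t-K_0\ell<H(\sigma)<F_1(1+\gamma)L_t+o(1).
$$
This contradicts the choice of $F_1$. By (17), the ball thus contains at most $K_2F_1^2\ell$ seeds. Lemma 5 then gives
$$
\text{every closed }\mathcal C\subseteq\mathcal B_r(t)\text{ with at most $\ell$ quiet slots has }|\mathcal C|\le K_3\ell. \tag{21}
$$

We prove by induction on $t$ that every low slot $t$ satisfies
$$
\mathcal C(t)\subseteq\mathcal B_r(t),\qquad |\mathcal C(t)|\le K_3\log t. \tag{22}
$$

*Step 1: $\mathcal C(t)$ lies in the ball.* Each $v\in\mathcal C(t)\setminus\{t\}$ belongs to $\mathcal C(t')$ for some $t'$ with $d(t',t)>0$. This $t'$ is adjacent to $t$, and $|\mathcal C(t')|\le K_3\ell$ by induction. The subgraph induced on $\mathcal C(t')$ is connected. Take a shortest path in it from $t'$ to $v$.

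Suppose that the path has at least $r$ vertices. Its first $r$ vertices lie in $\mathcal B_r(t)$. The seeds among them are covered by fewer than $F_1$ sets $N_{F_1}(s)$ centered on the path. Since the path is shortest, each such set contains at most three of its vertices. So there are at most $3F_1$ seeds among them.

Each of the other vertices receives damage at least $\gamma\alpha_1\ell$. It therefore has at least $\gamma\alpha_1\ell/\chi^*$ neighbors in $\mathcal C(t')$. A slot of $\mathcal C(t')$ is adjacent to at most three vertices of a shortest path. So there are at most $3K_3\chi^*/(\gamma\alpha_1)$ such vertices.

The two counts contradict the choice of $r$. Hence $v\in\mathcal B_r(t)$.

*Step 2: every set of about $\ell$ slots is met by many updates.* Suppose first that $j(t/4)=\lfloor\kappa\log(t/4)\rfloor$. Then $L_t\ge(1-o(1))K_0\ell/\gamma$. By (15) and (19), the ball contains no seed. This is impossible, because the earliest slot of $\mathcal C(t)$ is a seed.

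Therefore $j(t/4)<\lfloor\kappa\log(t/4)\rfloor$. Put $R=\sqrt{t/4}$. By the definition of $j$, we have $|S_R|<\lfloor2\kappa\log R\rfloor$ with probability greater than $\gamma$. On that event $S^{(t/4)}=S_R$.

Fix any $M\ge1$. By Lemma 4, for large $t$, with probability at least $\gamma/2$ we have all of
$$
S^{(t/4)}=S_R,\qquad |S_R|\ge\alpha\log R,\qquad |S_R-S_R|>M|S_R|.
$$
Let $\sigma$ be any set of $\lceil\ell\rceil$ slots within $t^{2/3}$ of $t$. A main update with such an $S$, born in $\sigma-S_R$, has a tracked attempt in $\sigma$. It has $O(\ell)$ tracked attempts, each with $\theta_s=O(1/\ell)$. So its weight in $W(\sigma)$ is at least a constant $w_0>0$ that does not depend on $M$. By (10),
$$
m(\sigma)\ge\tfrac12\mu\gamma w_0\sqrt{M\alpha\,\ell\log R}.
$$
Choose $M$ large, and then $T_0$ large. For every such $\sigma$,
$$
(1-\gamma)m(\sigma)>(K_4+K_5)\ell. \tag{23}
$$

*Step 3: $\mathcal C(t)$ has few quiet slots.* Suppose that it has at least $\lceil\ell\rceil$, and let $\sigma$ be the earliest $\lceil\ell\rceil$ of them. The slots of $\mathcal C(t)$ before $\max\sigma$ form a closed set $\mathcal C'$ with at most $\ell$ quiet slots. By (21), $|\mathcal C'|\le K_3\ell$.

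Consider (5) for a subset $\sigma'\subseteq\sigma$. The first terms sum to at most $n_0\lceil\ell\rceil$. Only slots $s\in\mathcal C'$ contribute to the second terms, and each contributes at most $p_sG_s\le\chi^*$. Thus
$$
H(\sigma')\le K_4\ell\quad\text{for all }\sigma'\subseteq\sigma. \tag{24}
$$

If $\sigma$ contains an $F$-packing $\sigma'$, then (18) and (19) give $H(\sigma')>(F\alpha_1-K_0)\ell>K_4\ell$. If it contains none, then $\sigma$ is one of the sets in Lemma 6(b). In that case (20) and (23) give $H(\sigma)>K_4\ell$. Both cases contradict (24).

Hence $\mathcal C(t)$ has at most $\ell$ quiet slots, and (21) completes the proof of (22).

*Step 4: the backlog grows linearly.* By (22), on $\mathcal E$ every low slot $t$ has a seed $s$ in $\mathcal B_r(t)$. By (14) and (15), the set $\{s\}$ is $\gamma\alpha_1\ell$-deficient. Lemma 6(a) gives
$$
\Pr[\mathcal E\text{ holds and $t$ is low}]\le\ell^{O(1)}t^{-\delta\gamma\alpha_1}.
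$$
So $\sum_{t\text{ low}}1/t<\infty$ almost surely on $\mathcal E$. By Kronecker's lemma, the low slots have density zero there.

Given the past and the transmitting updates, the mean of $D(t)$ is at most $\chi^*$. It is at most $c$ if $t>a$ is not low. The conditional second moments of $D(t)$ are bounded. The strong law for martingales therefore gives
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}D(t)\le c
$$
almost surely on $\mathcal E$. The number of births by time $T$ is $(\lambda+o(1))T$, and the proposition follows. ∎

## VI. Optimal Retransmission

### A. Capacity Without a Clock

**Theorem 1.** Let Assumption 1 hold.

(a) If $\lambda>\overline C$, then every acknowledgment-based protocol satisfies
$$
\mathbb E[\tau^\varepsilon]=\infty\ \text{ for all }\varepsilon>0,
\qquad
\limsup_{t\to\infty}\frac{\log\mathbb E[Q_t]}{\log t}=1 .
$$

(b) If $\lambda<\underline C$, then the fixed-probability rule is stable for every $p^{\rm tr}\in(0,1)$.

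In particular, if $C_n\to C$, the capacity equals $C$.

*Proof:* (a) We always have $\mathbb E[Q_t]\le\lambda t$. If $S$ is almost surely empty, nothing is delivered and the claim is immediate. Otherwise Sections III–V apply.

Suppose that (9) holds for some $\varepsilon_0>0$. By Proposition 1, $Q_t$ has finitely many zeros with positive probability. The zeros form a renewal process, so $\Pr[\tau=\infty]>0$. Fatou's lemma also gives $\liminf_t\mathbb E[Q_t]/t>0$.

Suppose instead that (9) fails for every $\varepsilon_0$. Since $\Psi(R)=\Psi(\lfloor R\rfloor)$, for each $\eta>0$ there are infinitely many integers $R$ with $\Psi(R)\ge R^{-\eta}$. For such $R$, counting the updates born in $[a+1,a+1+R]$ gives
$$
\mathbb E[Q_{a+1+R}]\ge\lambda R^{1-\eta}.
$$

Let $U$ be the number of updates born in slot $a+1$ that are undelivered after slot $a+1+R$. Then $\mathbb E[U]\ge\lambda R^{-\eta}$ and $\mathbb E[U^2]\le\lambda+\lambda^2$. If $U>0$, a renewal interval longer than $R$ starts at one of the times $0,\dots,a$. By the Cauchy–Schwarz inequality,
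$$
(a+1)\Pr[\tau>R]\ge\Pr[U>0]\ge\frac{\lambda}{1+\lambda}R^{-2\eta}.
$$
Hence $\mathbb E[\tau^{3\eta}]=\infty$. Since $\eta$ is arbitrary, (a) follows.

(b) This is the argument of [8]. Under the fixed-probability rule, $Q_t$ is a Markov chain. It can reach zero from every state, because $C_1>0$ and $0<p^{\rm tr}<1$. As the backlog tends to infinity, so does the number of transmissions, in probability. The drift is then at most $\lambda-\underline C+o(1)<0$. Foster's criterion gives $\mathbb E[\tau]<\infty$. ∎

**Remark 1.** Part (a) uses the symmetry of the receiver only through (2) and (3). It therefore remains true if the updates carry i.i.d. marks, drawn jointly with $S$, on which the decoding depends. A mark can record a path loss or a sequence of transmit powers. It suffices that (3) holds with $p_s=\chi_{G_s}/G_s$ for some $\delta>0$ and some bounded sequence with $\limsup\chi_n<\lambda$.

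### B. Capacity With a Frame Clock

Now suppose that devices know the slot index modulo a frame length $q$, so that the law of $S$ may depend on $b\bmod q$. Let
$$
\phi(x)=\sum_{n\ge1}C_n\frac{e^{-x}x^n}{n!}.
$$
The value $\sup_x\phi(x)$ is the throughput of optimally controlled ALOHA [9]. The construction below gives successive attempts their own slots, an idea used for the collision channel in [10].

**Theorem 2.** Let Assumption 1 hold and let $\underline C>0$. For every $\lambda<\sup_x\phi(x)$, there are a frame length $q$ and a stable protocol that uses only acknowledgments and the slot index modulo $q$.

*Proof:* Choose $x$ with $\phi(x)>\lambda$. Put $\rho=\phi(x)/x\in(0,1)$ and $\eta=1-\lambda/\phi(x)$. Choose $k$ with $\lambda(1-\rho)^k<\eta\underline C$.

In each frame, reserve a block of $\lceil\lambda q(1-\rho)^i/x\rceil$ slots for stage $i$, for $0\le i<k$. At least $\eta q-k$ slots remain, and they form an overflow block. An update born in frame $f$ and not yet delivered is sent in a uniformly random slot of block $i$ in frame $f+1+i$. After $k$ failures, it is sent with probability $1/2$ in each overflow slot of the later frames.

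Suppose that $(y+o(1))q$ updates enter a block of $(y/x+o(1))q$ slots, as $q\to\infty$. The load of a slot is asymptotically Poisson with mean $x$, so the expected number decoded is $(\rho y+o(1))q$. Its variance is $O(q)$, by the Efron–Stein inequality and Assumption 1. Applying this to each stage, the number of updates from one frame that reach the overflow block has mean $(\lambda(1-\rho)^k+o(1))q$.

These numbers are i.i.d. over frames, because updates born in different frames never share a slot of a reserved block. When the overflow backlog is large, its expected service per frame is at least $(\eta q-k)(\underline C-o(1))$. For large $q$, this exceeds the mean inflow. By Foster's criterion, the laws of the overflow backlog are tight.

The number of updates in the first $k$ stages has bounded mean. So the full state at the ends of frames is a countable Markov chain with tight laws, and it has a positive recurrent state. The empty state can be reached from every state, so it is positive recurrent as well. ∎

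## VII. Examples

*Collision and bounded multipacket reception.* Suppose that up to $K$ simultaneous updates are decoded and that larger groups are lost. Then $C=0$, and no protocol without a clock is stable, whatever the value of $K$.

*Random choice of preamble or subchannel.* If each attempt picks one of $K$ orthogonal collision channels uniformly, then $C_n=n(1-1/K)^{n-1}$. Again the capacity is zero.

*Power ramping.* Suppose that decoding requires a fixed positive signal-to-interference ratio, and that all received powers lie between two positive constants. Then nothing is decoded once $n$ is large. By Remark 1, no combination of backoff and power ramping is stable.

*Capture with heavy-tailed powers.* Suppose that the received powers are drawn afresh in each slot, with a tail proportional to $y^{-\zeta}$ for some $\zeta\in(0,1)$. Let the required signal-to-interference ratio be $\Gamma\ge1$. Then $C=\Gamma^{-\zeta}\sin(\pi\zeta)/(\pi\zeta)$ by [16]. By Theorem 1, this is the capacity over all retransmission rules.

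*Weak capture.* Let $D_1=1$, and for $n\ge2$ let $D_n$ be Bernoulli with a small mean $\epsilon>0$. Without a clock the capacity is exactly $\epsilon$. With a frame clock, every rate below $1/e$ is attainable.

These results translate directly into batch sizes. If the devices together process $\Theta$ samples per slot and each update uses a batch of $B$ samples, then $\lambda=\Theta/B$. In the Poisson model with $C>0$, the critical batch size for uncoordinated RA is therefore $\Theta/C$, and no retransmission rule can lower it.

## VIII. Conclusion

We have shown that the capacity of acknowledgment-based random access equals the throughput of the receiver under unbounded load. No use of a device's own history improves on the stability threshold of a fixed transmission probability. A higher update rate requires a better receiver or some shared information. When the receiver has positive limiting throughput, a frame clock is already enough.

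The analysis concerns an unbounded population with Poisson arrivals and a receiver that decodes each slot separately. It does not decide the boundary rate $\lambda=C$. It also does not cover receivers that cancel interference across slots.
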